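# Reshuffling the memories of a many-state Potts network yields its optimal one-step overlap beyond capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

The storage capacity of the Potts model of the cortex has been estimated for Hebbian couplings, with a tolerance for errors. How much could other couplings gain? We determine the largest overlap that couplings can produce in one update from a random stored pattern. The number $S$ of states tends to infinity at fixed sparsity, and the connectivity is between logarithmic and polynomial in $S$. When the load $p$ is any fixed multiple of an explicit capacity $p_c$, the optimal overlap tends to $\min(1,p_c/p)$. A local rule attains it by learning about $p_c$ patterns and ignoring the others.

The result holds under a small positive stability requirement, which may vanish as fast as $e^{-\sqrt{\ln S}}$. It is then the same for random, symmetric and state-dependent dilution. For random and symmetric dilution with connectivity at most $(\ln S)^\omega$, $\omega<2$, it also holds with no stability requirement, over all real couplings.

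## 1 Introduction

In Braitenberg's picture of the cortex, memories are combinations of local features bound together by long-range connections. If each cortical patch is replaced by a unit with $S$ active states, one obtains a Potts associative network [1, 2]. Naim, Boboeva, Kang and Treves [3] have worked out this reduction and used it to estimate cortical capacity as

$$p\sim 0.15\,\frac{c_mS^2}{a\ln(S/a)},\tag{1}$$

where $c_m$ is the number of inputs to a unit and $a$ is the fraction of active units. Their couplings are Hebbian, and their simulations accept an overlap of 0.9 as retrieval. They also introduce a *state-dependent* dilution, which removes single entries of the coupling tensor. In their simulations it performs almost like the removal of whole connections.

The study of optimal couplings goes back to Gardner [4], and its extension to imperfect retrieval to Gardner and Derrida [5]. The second problem is harder. One has to choose which patterns to give up, so convexity is lost, and already for binary units replica symmetry is broken [6]. For Potts units, the error-free capacity has been calculated with replica and cavity methods [7, 8], which give half a nat per coupling when there are many inputs and many states. The same constant has recently been proved for error-free retrieval in linear memories with Gaussian keys and targets [9, 10]. Among local rules, the logarithmic ones derived from Bayesian inference [11, 12] perform best in simulations of modular networks [13].

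But what is a tolerance for errors worth? Could carefully chosen couplings sacrifice a few awkward patterns in order to keep many more? For large $S$ we prove that they cannot, in the cases specified in Sect. 2.2.

The main difficulty is the competition between states. A state has no fixed threshold to cross: it must beat the fields of its rivals, and these are optimized too. We replace the rivals by a function of low complexity, and then reshuffle the patterns while preserving their Hebbian counts. Comparing data sets with equal counts is an idea of Chow [14]. The selection step in Lemma 2 adapts the passage to a *spread* family used for the sunflower problem [15].

## 2 The Potts network

Each unit has a quiescent state $0$ and active states $1,\dots,S$. In each of $p$ patterns $\xi^\mu$ the units take independent values, with probabilities $\pi(0)=1-a$ and $\pi(l)=\tilde a\equiv a/S$ for $l\ge1$. We fix a unit $i$. The list $x=(x_j)_{j\ne i}$ of the states of the other units is called a *row*, and its law is denoted by $P$.

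### 2.1 Connectivity and fields

An *input* is a pair $(j,l)$ with $j\ne i$ and $l\geq1$. It is active if $x_j=l$. State $k\ge1$ of unit $i$ is wired to a set $\mathcal E_k$ of inputs, chosen independently of the patterns. The fields are

$$h^k(x)=\sum_{(j,l)\in\mathcal E_k}J^{kl}_j\,\delta_{x_jl}-U^k,\qquad h^0=0 .\tag{2}$$

Couplings and thresholds are real and may depend on all the patterns. No symmetry is imposed on them. The local feedback $w$ enters the capacity analysis of [3] as a shift of the threshold, so we absorb it in $U^k$.

Writing $c=c_m$, we assume that

$$|\mathcal E_k|=(1+o(1))\,cS\quad\text{uniformly in }k.\tag{3}$$

With random (RD) or symmetric (SD) dilution, every $\mathcal E_k$ consists of all the active states of the same set of about $c$ units. With state-dependent random dilution (SDRD), each coupling is kept independently. In all three models, (3) holds with high probability as $c,S\to\infty$, by Chernoff's bound.

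### 2.2 The optimal overlap

We normalize the couplings by

$$\|J\|^2\equiv\frac1S\sum_{k=1}^S\ \tilde a\sum_{(j,l)\in\mathcal E_k}(J^{kl}_j)^2\le1 .\tag{4}$$

A pattern with $\xi_i^\mu=k\ge1$ and row $x$ is *retrieved with stability* $\kappa\ge0$ if

$$h^k(x)>h^{k'}(x)+\kappa\quad\text{for all }k'\ne k.$$

For $\kappa=0$, Eq. (4) is no restriction. Let $m^*$ be the largest number of patterns that can be retrieved simultaneously, divided by $ap$. This is the criterion of Gardner and Derrida. Up to vanishing terms, it measures the contribution of unit $i$ to the overlap after one zero-temperature update from a stored pattern.

For a Poisson variable $Z$ of mean $\rho$, put

$$I(\rho)=\mathbb E\,[Z\ln (Z/\rho)],\qquad D(\rho)=I(\rho)/\rho .$$

The function $D$ decreases strictly from $\infty$ to $0$, and $I(\infty)=1/2$ (Appendix A). We define $\rho_c$ and $p_c$ by

$$a\,c\,D(\rho_c)=\ln S,\qquad p_c=\frac{\rho_c}{\tilde a^2}=I(\rho_c)\,\frac{cS^2}{a\ln S}.\tag{5}$$

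**Theorem.** *Fix $a\in(0,1]$ and $\theta\in(0,\infty)$. Let $S\to\infty$ with $\liminf c/\ln S>0$, $c\le S^{O(1)}$ and $p/p_c\to\theta$. Assume (3) and one of the following:*

*(A) $e^{-\sqrt{\ln S}}\le\kappa=o(\sqrt{\ln S})$, with any wiring;*

*(B) $\kappa=0$, with RD or SD wiring, and $c\le(\ln S)^\omega$ for a fixed $\omega<2$.*

*Then, in probability,*

$$m^*\longrightarrow\min(1,\,1/\theta).\tag{6}$$

Under these assumptions $\rho_c\asymp c/\ln S$, and $\rho_c$ is bounded away from zero. All inequalities below are meant for large $S$.

## 3 From competing states to a single state

We condition on the wiring and on the states $\xi_i^\mu$. The rows of the patterns with $\xi^\mu_i=k$ form *class* $k$. All rows are independent, and with high probability every active class has $(1+o(1))\tilde ap$ of them.

Fix $\epsilon\in(0,1)$ and set

$$n_0=\lceil(1+\epsilon)\tilde ap_c\rceil,\qquad n=\lceil(1+2\epsilon)\tilde ap_c\rceil .$$

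Then $n\gtrsim S$ and $cS\asymp n\ln S$. Each active class has at most $Kn$ rows, for a constant $K\ge2$.

### 3.1 Hebbian counts

Fix a state $k$. An *array* $X$ is a finite list of rows. Its *counts* $\mathbf n(X)$ record the number $|X|$ of rows and, for each input in $\mathcal E_k$, the number of rows in which that input is active. Whatever the couplings,

$$\mathbf n(X)=\mathbf n(Y)\quad\Longrightarrow\quad\sum_{x\in X}h^k(x)=\sum_{y\in Y}h^k(y).\tag{7}$$

Let $\nu_X$ be the law of one row in an array of independent $P$-rows, conditioned on having the counts of $X$. It is a product measure, which gives each wired input its frequency in $X$. A function of the form $\sum_jg_j(x_j)$ will be called *additive*. We put

$$\eta=\exp\!\big(-\ln S/(\ln\ln S)^2\big).$$

The first lemma says that, above capacity, the counts do not single out a region of probability about $1/S$. It is proved in Appendix B.

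**Lemma 1.** *There is a constant $\gamma\in(0,1/4)$ such that, with high probability, the following holds for all $k$.*

*(i) Each input in $\mathcal E_k$ is active in at most $n\tilde a\ln S$ rows of class $k$.*

*Moreover, every sub-array $X$ of class $k$ with $n_0\le|X|\le n$ satisfies:*

*(ii) $\nu_X(H)\le\eta$ for every set $H$ with $P(H)\le S^{-1+\gamma}$;*

*(iii) $\mathbb E_{\nu_X}g^2\le5\ln^2\!S\ \mathbb E_Pg^2$ for every additive $g$.*

### 3.2 Reshuffling

Let $\Theta$ be any real function of a row. It will stand for the competing fields. Write $\Phi(X)=\sum_{x\in X}\Theta(x)$.

Given $L>0$, call $X$ *flexible* if there is a random array $Y$ such that

- $\mathbf n(Y)=\mathbf n(X)$ and $\Phi(Y)\le\Phi(X)$ with probability one;
- the law of each row of $Y$ is at most $e^L\nu_X$.

**Lemma 2.** *For any $\Theta$, any $L>0$ and integers $1\le b_0<b$, an array of $b$ independent $P$-rows has a flexible sub-array with at least $b_0$ rows, except with probability at most $e^{-L(b-b_0)}$.*

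*Proof.* Let $\mathcal S$ be the family of arrays with at most $b$ rows that have no such sub-array. It is closed under permuting and deleting rows. For a possible count vector $\mathbf n$, with $|\mathbf n|\le b$ rows, let $\ell(\mathbf n)$ be the conditional probability of $\mathcal S$ given these counts. Choose $\mathbf n$ to maximize $\ell(\mathbf n)e^{L|\mathbf n|}$.

If the lemma fails, some count vector with $b$ rows has $\ell>e^{-L(b-b_0)}$. The maximum then exceeds $e^{Lb_0}$, and so $|\mathbf n|>b_0$.

Let $Y$ consist of independent rows, conditioned on having counts $\mathbf n$ and on lying in $\mathcal S$. Let $\nu$ be the row law given the counts alone. Deleting a row from $Y$ leaves a member of $\mathcal S$. Hence, by maximality,

$$\mathbb P(\text{first row of }Y=y)\le\nu(y)\,\frac{\ell(\mathbf n-\mathbf n(y))}{\ell(\mathbf n)}\le e^L\nu(y).$$

The same holds for the other rows. Now take, among the possible values of $Y$, an array $X$ with the largest $\Phi$. Then $Y$ shows that $X$ is flexible, which contradicts $X\in\mathcal S$. ∎

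The exponent in this bound can be made as large as we like by raising $L$. This is what pays for the freedom to choose which patterns are retrieved.

### 3.3 Reference states

**Lemma 3.** *Let $\mathcal K$ be a set of at least $\epsilon_1S$ active states, with $\epsilon_1>0$ fixed. For any fields there is a set $R\subset\mathcal K$ with $|R|=\lceil S^{1-\gamma/2}\rceil$ such that $\Theta=\max_{r\in R}h^r$ satisfies*

$$P(h^k>\Theta)\le S^{-1+\gamma}\tag{8}$$

*for all but $o(S)$ states $k\in\mathcal K$.*

*Proof.* Draw $|R|+1$ distinct states from $\mathcal K$ at random. Call a random one of them $k$ and the rest $R$. At any row, at most one of these states has the strictly largest field. The average of $P(h^k>\Theta)$ is therefore at most $1/(|R|+1)$. Fix a set $R$ that does no worse than the average, and apply Markov's inequality over $k$. ∎

The function $\Theta$ depends on the patterns, so we shall need a union bound over it. Suppose that each member of a fixed finite family $\mathcal T$ specifies a bad event for each class. Suppose that this event depends only on the rows of that class and has probability at most $e^{-u}$. If

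$$u\to\infty\quad\text{and}\quad\ln|\mathcal T|=o(uS),\tag{9}$$

then with high probability no member of $\mathcal T$ has more than $\epsilon_1S/2$ bad classes. Indeed, the probability of the contrary is at most $|\mathcal T|\,2^Se^{-\epsilon_1Su/2}$.

## 4 Optimal overlap of the Potts network

### 4.1 A local rule that ignores the excess

We first prove the lower bound in (6). Let the network learn only the first $p'=\lfloor\min(p,(1-\epsilon)p_c)\rfloor$ patterns, and put $\rho'=p'\tilde a^2\asymp\rho_c$. By Appendix A, there is a constant $\zeta\in(0,1/4)$ with

$$acD(\rho')\ge(1+4\zeta)\ln S.$$

Let $n^k$ be the number of learned patterns in class $k$, and $n^{kl}_j$ the number of these in which $(j,l)$ is active. With high probability $\tilde an^k=(1+o(1))\rho'$ for all $k$. We use a regularized form of the Bayesian rule [11, 12]:

$$J^{kl}_j=\ln\!\Big[\vartheta+(1-\vartheta)\frac{n^{kl}_j}{\tilde an^k}\Big],\qquad\vartheta=\frac\zeta2,\qquad U^k=U=(1+2\zeta)\ln S.\tag{10}$$

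*The noise.* Present a pattern that is not a learned member of class $k$. Given its row, the factors $e^{J^{kl}_j}$ of its active inputs are independent and have mean one. Thus $\mathbb E\,e^{h^k+U}=1$. By Markov's inequality, all such states $k$ have $h^k<0$, except with probability $Se^{-U}=o(1)$.

*The signal.* Present a learned member of class $k$. Then $h^k+U$ is a sum of independent terms, one for each unit $j$. Let $W$ be a binomial$(n^k,\tilde a)$ variable divided by its mean, and write $J(W)=\ln[\vartheta+(1-\vartheta)W]$. Conditioning on an input being active in the presented pattern weights the law of its count by $W$. Since $J(W)\ge(1-\vartheta)\ln W$, Appendix A gives

$$\mathbb E(h^k+U)=\tilde a|\mathcal E_k|\ \mathbb E[WJ(W)]\ge(1-\vartheta-o(1))\,acD(\rho').$$

Since $|J(W)|\le|W-1|/\vartheta$, the variance is at most

$$\tilde a|\mathcal E_k|\,\vartheta^{-2}\,\mathbb E[W(W-1)^2]=O(c/\rho')=O(\ln S).$$

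As $(1-\vartheta)(1+4\zeta)>1+3\zeta$, Chebyshev's inequality gives $h^k>\zeta\ln S$ with probability $1-o(1)$.

*The normalization.* The same bound on $|J(W)|$ gives $\mathbb E\|J\|^2=O(\ln S)$. After rescaling to satisfy (4), the margin $\zeta\ln S$ therefore exceeds any given $\kappa=o(\sqrt{\ln S})$ with high probability.

Hence at least $(1-o(1))ap'$ patterns are retrieved, with high probability. Letting $\epsilon\to0$ proves the lower bound in both cases. The noise estimate also shows that the unit stays quiescent in almost all the remaining patterns.

### 4.2 Positive stability, with any wiring

The bound $m^*\le1+o(1)$ is immediate. It remains to exclude that more than $(1+4\epsilon)ap_c$ patterns are retrieved.

Suppose that some couplings achieve this. Each class has at most $Kn$ rows. So, for a constant $\epsilon_1>0$, at least $2\epsilon_1S$ classes contain $(1+3\epsilon)\tilde ap_c$ retrieved rows each. By (4), at least $\epsilon_1S$ of these states also satisfy

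$$\tilde a\sum_{j,l}(J_j^{kl})^2\le1/\epsilon_1.$$

Call this set $\mathcal K$. Its fields have variance $O(1)$ under $P$.

*Removing large couplings.* For the states in $\mathcal K$, lower every coupling above $\ln S$ to $\ln S$. This changes $O(S/\ln^2S)$ couplings per state. By Lemma 1(i), it changes $h^k$ on only $o(n)$ rows of class $k$, while competing fields can only decrease. Each class in $\mathcal K$ therefore still has $n$ retrieved rows.

*Bounding the range.* Choose $R$ and $\Theta$ by Lemma 3. Shift the active fields by a common constant so that $\max_{r\in R}\mathbb E_Ph^r=0$, with the maximum attained at $r_0$.

Each $h^r-\mathbb E_Ph^r$ is a sum of independent centred terms bounded above by $\ln S+O(1)$. Bernstein's inequality gives $P(h^r>\ln^3S)\le e^{-\Omega(\ln^2S)}$, so that $P(\Theta>\ln^3S)=o(1)$. By Chebyshev's inequality, a state $k\in\mathcal K$ obeying (8) must then have $\mathbb E_Ph^k\le2\ln^3S$. For such a state,

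$$h^k-\Theta\le g\equiv h^k-\mathbb E_Ph^k-h^{r_0}+2\ln^3S,\qquad \mathbb E_Pg^2\le\ln^7S .\tag{11}$$

*Rounding the reference states.* Discard the members of $R$ that never attain the maximum. Each field stays within $S^{O(1)}$ of its mean, so the remaining members have all coefficients bounded by $S^{O(1)}$. Round the coefficients of each $h^r$, including its constant term, upwards to multiples of $\kappa/(2|\mathcal E_r|+2)$. The new maximum $\tilde\Theta$ satisfies

$$\Theta\le\tilde\Theta\le\Theta+\kappa/2.$$

It belongs to a family $\mathcal T$ that is independent of the rows, with

$$\ln|\mathcal T|=O(|R|\,cS\ln S)=o(nS).$$

*Reshuffling.* For $\tilde\Theta\in\mathcal T$, call a class bad if some $n$ of its rows contain no flexible sub-array with at least $n_0$ rows. By Lemma 2, for a large constant $L$ this has probability at most

$$2^{Kn}e^{-L(n-n_0)}\le e^{-n}.$$

Condition (9) holds with $u=n$. So, with high probability, whatever couplings we started from, some $k\in\mathcal K\setminus R$ obeys (8) and is not bad.

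The retrieved rows of this class contain a flexible array $X$ with $n_0\le|X|\le n$. Put $G=h^k-\tilde\Theta$ and $H=\{G>0\}$. Then $G\ge\kappa/2$ on $X$, and $P(H)\le S^{-1+\gamma}$. If $Y$ is the reshuffled array, Eq. (7) and $\Phi(Y)\le\Phi(X)$ give $\sum_YG\ge\sum_XG$. Taking expectations, and using (11) and Lemma 1, we find

$$\frac\kappa2\le e^L\,\mathbb E_{\nu_X}[G\,1_H]\le e^L\sqrt{\nu_X(H)\,\mathbb E_{\nu_X}g^2}\le e^L\sqrt{5\eta\ln^9S}.$$

The right-hand side is $o(e^{-\sqrt{\ln S}})$. This contradiction proves case (A).

### 4.3 Zero stability, in highly diluted networks

With $\kappa=0$, a single reshuffled row with a huge field could carry the whole sum, and rounding is no longer harmless. We therefore reshuffle small blocks of rows and use only the signs of the sums.

All fields now depend on the same units. We restrict rows to these units, which we call *columns*, and let $c$ denote their actual number. A draw from $\nu_X$ copies each column from an independent uniform row of $X$, its *parent*.

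Suppose again that more than $(1+4\epsilon)ap_c$ patterns are retrieved. The set $\mathcal K$ of states with at least $n$ retrieved rows then has at least $\epsilon_1S$ members. Take $R$ and $\Theta$ from Lemma 3. Set

$$L=8K\sqrt c,\qquad \Lambda=e^{L+2\sqrt c},\qquad \beta=\frac1{16c^2\Lambda},$$

$$b=\lceil8c^4\Lambda\rceil,\qquad b_1=\lceil\beta^{-3}\rceil,\qquad n_1=\lceil\beta n\rceil .$$

The numbers $\Lambda$, $1/\beta$, $b$ and $b_1$ are $e^{O(\sqrt c)}$. Since $\omega<2$, any fixed power of them is $S^{o(1)}$ and is also $o(1/\eta)$.

*Two rare events.* We use Hoeffding's bound for U-statistics [16, Sect. 5], in the following form. Let a property of $t$ independent rows have probability $q\le1/2$. Among $M$ independent rows, the probability that it holds for at least half of the $t$-tuples of distinct rows is at most

$$(4q)^{\lfloor M/t\rfloor/2}.\tag{12}$$

Call a $b$-tuple *rigid* if it has no flexible sub-array with at least $(1-c^{-1/2})b$ rows. By Lemma 2 this has probability at most $e^{-4Kb}$. The first event is:

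**(E1)** Some $n$ rows of the class have at least half of their $b$-tuples rigid.

By (12), its probability is at most $2^{Kn}e^{-2Kn+o(n)}\le e^{-n}$.

Next fix two columns $j<j'$ and values $z$ for all the others. Call a $b_1$-tuple $(x^1,\dots,x^{b_1})$ *locked* if the identity is the unique permutation $\sigma$ that minimizes

$$\sum_s\Theta\big(x_j^s,\,x_{j'}^{\sigma(s)},\,z\big).$$

Columns are independent, so by symmetry this has probability at most $1/b_1!$. The second event is:

**(E2)** For some $j,j',z$, some $n_1$ rows of the class have at least half of their $b_1$-tuples locked.

By (12), its probability is at most

$$c^2(S+1)^c\,(eK/\beta)^{n_1}\,\beta^{(3/2-o(1))n_1}\le e^{-2\beta n}.$$

*Uniformity over real couplings.* Both events depend on $\Theta$ only through the ordering, with ties, of $\Phi$ on arrays of at most $B=\max(b,b_1)$ rows. Each $\Phi(X)$ is a maximum of linear forms in the $V=|R|(cS+1)$ coefficients of the reference states. There is one form for each assignment of reference states to the rows of $X$.

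The ordering is thus determined by the signs of $M=e^{O(Bc\ln S)}$ differences of such forms. Now $M$ linear forms in $V$ variables have at most $(2M+1)^V$ sign patterns. Hence there are at most $\exp(S^{2-\gamma/2+o(1)})$ orderings.

Condition (9) holds with $u=\beta n=S^{1+o(1)}$. So, with high probability, whatever the couplings, some $k\in\mathcal K\setminus R$ obeys (8) and has neither (E1) nor (E2). Let $T$ consist of $n$ retrieved rows of this class, and put $G=h^k-\Theta$ and $H=\{G>0\}$. Every row of $T$ lies in $H$, while Lemma 1 gives

$$\nu_T(H)\le\eta .\tag{13}$$

*Reshuffling a block.* Let $X$ be a non-rigid $b$-tuple from $T$, with flexible sub-array $X'$. The reshuffled array $Y$ satisfies $\sum_YG\ge\sum_{X'}G>0$, so it always has a row in $H$. Moreover,

$$\nu_{X'}\le(1-c^{-1/2})^{-c}\nu_X\le e^{2\sqrt c}\nu_X.$$

It follows that $1\le b\Lambda\,\nu_X(H)$. Since (E1) fails, a uniformly random $b$-tuple from $T$ has $\mathbb E\,\nu_X(H)\ge1/(2b\Lambda)$.

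We split this average according to the number of distinct parents. There are exactly $c-1$ with probability at most $c^2/b$, and fewer with probability at most $c^4/b^2$. Given which columns share a parent, the parents are uniform distinct rows of $T$. As $c^2=o(n)$, drawing them with replacement instead costs at most a factor 2.

Let $\nu^{jj'}$ be defined like $\nu_T$, except that columns $j$ and $j'$ share a parent. Then

$$\frac1{2b\Lambda}\le2\eta+\frac{2c^2}b\max_{j<j'}\nu^{jj'}(H)+\frac{c^4}{b^2}.$$

The first and last terms on the right are each at most $1/(8b\Lambda)$. Hence $\nu^{jj'}(H)\ge2\beta$ for some pair $j<j'$.

*Separating the last two columns.* The remaining columns $z$ have the same law under $\nu^{jj'}$ and $\nu_T$. With probability at least $\beta$ over $z$, at least $\beta n$ rows $x\in T$ satisfy $(x_j,x_{j'},z)\in H$. By (13), one such $z$ has

$$\nu_T(H\mid z)\le\eta/\beta .\tag{14}$$

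Fix this $z$, and let $T_1$ consist of $n_1$ of those rows.

An unlocked $b_1$-tuple from $T_1$ admits a permutation $\sigma\ne\mathrm{id}$ that does not increase the sum of $\Theta$. The permutation preserves the sum of $h^k$. Cancelling its fixed points, we obtain

$$\sum_{s:\,\sigma(s)\ne s}G\big(x^s_j,x^{\sigma(s)}_{j'},z\big)\ \ge\sum_{s:\,\sigma(s)\ne s}G\big(x^s_j,x^s_{j'},z\big)>0 .$$

The tuple thus contains two distinct rows $x,x'$ with $(x_j,x'_{j'},z)\in H$. Since (E2) fails, this is true of a fraction at least $1/(2b_1^2)$ of the ordered pairs of distinct rows in $T_1$. Therefore

$$\nu_T(H\mid z)\ge\frac{\beta^2}{4b_1^2},$$

which contradicts (14). This proves case (B) and completes the proof of the Theorem. ∎

## 5 Dependence on the network parameters

By the Theorem, the largest load compatible with a fixed overlap $m\in(0,1)$ is

$$p_{\max}(m)=(1+o(1))\,\frac{I(\rho_c)}m\,\frac{c_mS^2}{a\ln(S/a)}.\tag{15}$$

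This has the form of Eq. (1). Summing the Poisson series numerically gives the following values.

| $ac_m/\ln S$ | 0.42 | 0.99 | 1.74 | 2.30 | 3.51 | 9.55 | $\infty$ |
|---|---|---|---|---|---|---|---|
| $\rho_c$ | 0.1 | 0.5 | 1 | 4/3 | 2 | 5 | $\infty$ |
| $I(\rho_c)$ | 0.237 | 0.504 | 0.573 | 0.580 | 0.570 | 0.523 | 0.5 |

In the regime $c_m\asymp S$ proposed for the cortex in [3], and with $m=0.9$, the optimal prefactor in case (A) is exactly $5/9$. Numerically, $I$ peaks near $\rho=4/3$, where the prefactor is about $0.645$.

In case (A), the wiring enters only through Eq. (3). The three dilution models therefore have the same limiting optimal overlap at every load ratio. Nor can any other arrangement of $c_mS$ couplings per state do better, if it is fixed before the patterns are seen.

## 6 Discussion

Within the range of the Theorem, a unit retrieves at most $(1+o(1))ap_c$ of its active patterns, even when it may choose them from a set larger by any fixed factor. Accepting an overlap of 0.9 thus raises the admissible load by the factor $1/0.9$ and no more. To leading order, the non-convex problem of choosing which patterns to give up has a simple solution: keep the first ones and stop learning.

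Three limits of the result should be kept in mind.

- It concerns one update from a stored pattern, as $S\to\infty$. The coefficient in Eq. (1) refers to attractors at moderate $S$. Comparing it with $5/9$ suggests room for a gain of about a factor of four, but it is not a bound on those simulations.
- At exactly zero stability, the upper bound is proved only for RD and SD with $c_m\le(\ln S)^\omega$. For larger connectivity, or for SDRD, we have not excluded a gain from margins smaller than $e^{-\sqrt{\ln S}}$.
- The patterns are independent. Correlated memories, which matter most for semantic memory, are not covered.

## Appendix A: Properties of the Poisson information

Put $f(W)=W\ln W-W+1\ge0$. Let $Z$ be Poisson or binomial with mean $\rho$, and set $\Gamma=\rho f(Z/\rho)$. Then $\mathbb E\Gamma=\mathbb E[Z\ln(Z/\rho)]$. Chernoff's bounds on the two tails give

$$\mathbb P(\Gamma>v)\le2e^{-v}.\tag{16}$$

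In particular, these variables are uniformly integrable. It follows that $I$ is continuous and positive. By the central limit theorem, $\Gamma$ tends in law to $\chi_1^2/2$ as $\rho\to\infty$, so $I(\rho)\to1/2$.

Now let $Z$ be binomial with success probability $\tilde a\to0$. Along any subsequence with $\rho\to\rho_\infty\in(0,\infty]$, it has the same Poisson or Gaussian limit. Hence

$$\mathbb E\Gamma=I(\rho)+o(1),\tag{17}$$

uniformly for $\rho$ bounded away from zero.

For Poisson $Z$ we have $D(\rho)=\mathbb E\ln(1+Z)-\ln\rho$. Therefore $D(0^+)=\infty$, and

$$D'(\rho)=\mathbb E\ln\Big(1+\frac1{1+Z}\Big)-\frac1\rho\le\mathbb E\frac1{1+Z}-\frac1\rho=-\frac{e^{-\rho}}\rho<0 .$$

For fixed $t>1$, the ratio $D(t\rho)/D(\rho)$ is continuous, is less than 1, and tends to $1/t$ at infinity. It is therefore bounded away from 1 when $\rho$ is bounded away from zero.

## Appendix B: Proof of Lemma 1

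Fix $k$. Divide the states of each unit $j$ into *cells*: one for each wired input, and one *remainder* for all the other states. Cells of probability zero are omitted, so every cell $C$ has $\pi(C)\ge\tilde a$.

For an array $X$, let $W_C$ be the frequency of $C$ divided by $\pi(C)$. The density of $\nu_X$ with respect to $P$ is $\prod_jW_j(x_j)$, where $W_j$ equals $W_C$ on $C$. Units with no wired input have $W_j=1$, which leaves at most $2|\mathcal E_k|$ cells to consider. The relative entropy of $\nu_X$ with respect to $P$ is

$$\mathcal D(X)=\sum_C\pi(C)f(W_C).$$

*Bounded frequencies.* The probability that $C$ occurs in more than $n_0\pi(C)\ln S$ rows of the class is at most

$$(2eK/\ln S)^{n_0\tilde a\ln S}.$$

This is smaller than any power of $1/S$, and there are polynomially many cells and classes. So, with high probability, (i) holds and $W_C\le\ln S$ for every sub-array with at least $n_0$ rows. Since $f''(W)=1/W$, we then have

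$$(W_C-1)^2\le2\ln S\ f(W_C).\tag{18}$$

*Relative entropy.* Call a unit *light* if its wired inputs have total probability at most $\ln^{-2}S$. The deviation in frequency of its remainder is minus the sum of the deviations of its wired cells. Use $f(W)\le(W-1)^2$, the Cauchy–Schwarz inequality and (18). They show that the remainder contributes to $\mathcal D(X)$ at most $4/\ln S$ times as much as the wired cells of that unit.

There are at most $\tilde a|\mathcal E_k|\ln^2S=o(cS)$ units that are not light. Let $\Sigma$ be the sum of $\Gamma_C=|X|\pi(C)f(W_C)$ over their remainders and over all wired cells. Then

$$|X|\,\mathcal D(X)\le(1+o(1))\,\Sigma .$$

For a fixed choice of row indices, Eqs. (16) and (17) give

$$\mathbb E\Sigma=(1+o(1))\,cS\,I(\tilde a|X|)=(1+o(1))\,|X|\,ac\,D(\tilde a|X|).$$

Multinomial counts are negatively associated [17]. In particular, for nonnegative functions of distinct counts that are all increasing, or all decreasing, the mean of the product is at most the product of the means. Split each $\Gamma_C$ into its increasing and decreasing parts, and separate the two sums by Cauchy–Schwarz. With (16) and the independence of different units, this gives

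$$\ln\mathbb E\,e^{\lambda\Sigma}\le\lambda\,\mathbb E\Sigma+O(\lambda^2cS),\qquad0\le\lambda\le1/4 .$$

Thus $\Sigma$ exceeds its mean by any fixed factor greater than 1 with probability $e^{-\Omega(cS)}=e^{-\Omega(n\ln S)}$. This allows a union bound over all $S\,2^{Kn}$ sub-arrays of all classes.

By Appendix A, we can fix a small $\gamma>0$ with $acD((1+\epsilon)\rho_c)\le(1-4\gamma)\ln S$. With high probability, therefore,

$$\mathcal D(X)\le(1-3\gamma)\ln S\qquad\text{whenever }n_0\le|X|\le n.\tag{19}$$

*Proof of (ii).* Take $t=\gamma/(2\ln\ln S)$. Comparing second derivatives on $[0,\ln S]$ gives

$$W^{1+t}-1-(1+t)(W-1)\le t(1+t)e^{\gamma/2}f(W)\le t(1+\gamma)f(W).$$

Each $W_j$ has mean one under $P$. Hence, by (19),

$$\mathbb E_P\prod_jW_j^{1+t}\le e^{t(1+\gamma)\mathcal D(X)}\le S^{t(1-2\gamma)}.$$

Hölder's inequality now yields

$$\nu_X(H)\le\big(S^{1-2\gamma}P(H)\big)^{t/(1+t)}\le S^{-\gamma t/(1+t)}\le\eta .$$

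*Proof of (iii).* From $W_j\le\ln S$ we get $\mathrm{Var}_{\nu_X}\,g\le\ln S\ \mathrm{Var}_P\,g$. From Cauchy–Schwarz, (18) and (19) we get

$$(\mathbb E_{\nu_X}g-\mathbb E_Pg)^2\le\mathrm{Var}_P\,g\ \sum_j\mathbb E_P(W_j-1)^2\le2\ln^2S\ \mathrm{Var}_P\,g .$$

Together these two bounds give (iii). ∎
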